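# Approximating the Most Significant Bicluster under the Degree-Preserving Null Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Binary expression data form a bipartite graph on $m$ conditions and $n$ genes. We define the significance of a bicluster as minus the logarithm of the exact one-sided p-value of its edge count, in a uniformly random bipartite graph with the observed degrees. Let OPT be the largest significance, and let $N=m+n$. We give a deterministic polynomial algorithm that finds, in any graph, a bicluster of significance $\Omega(\mathrm{OPT}/\log^5N)-O(m\log N)$. No degree bound is assumed. The additive term disappears if every gene responds in some but not all conditions, no condition affects more than half of the genes, and $n$ exceeds a large constant times $m\log^5N$. We also prove that on the same class of graphs no constant approximation factor is possible unless P = NP.

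## INTRODUCTION

Expression profiling measures thousands of genes under hundreds of conditions, and most biological programs involve only some of each. *Biclustering* looks for such pairs of subsets (Cheng & Church, 2000). Genes and conditions differ widely in their activity, so a candidate should be judged against a null model that accounts for these differences.

Tanay, Sharan and Shamir (2002) turned this into an optimization problem. They joined each gene to the conditions in which it responds, and sought the most significant subgraph of the resulting bipartite graph. Their refined null model is derived from the uniform distribution on graphs with the observed degrees. To obtain an algorithm they made three concessions: edges are treated as independent, the p-value is replaced by an additive weight, and gene degrees are bounded by a constant $d$. For weights $\pm1$ they find a heaviest subgraph in time $O((n2^d)^{\log(2d)})$. Tan (2008) showed that without the degree bound, under either of their weighting schemes, the maximum weight cannot be approximated within some factor $n^{\varepsilon}$ unless RP = NP.

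The exact degree-preserving model is now standard in data mining (Gionis *et al.*, 2007). It can be sampled in polynomial time for all degrees (Jerrum *et al.*, 2004), even by the swap chain (Fu *et al.*, 2026). Sampling helps to assess a given bicluster, but does not find one. Shabalin *et al.* (2009) search for significant submatrices under a Gaussian model, using a heuristic.

The closest guarantees come from converses to the expander mixing lemma (Bollobás & Nikiforov, 2004; Bilu & Linial, 2006; Butler, 2006). When the cell variances have product form, rounding a pair of singular vectors approximates the largest two-sided chi-square statistic of a submatrix within a polylogarithmic factor. However, chi-square can exceed the logarithm of the p-value by a polynomial factor. At edge density $p$, a single edge has chi-square about $1/p$ and significance $\ln(1/p)$. Moreover, for general degrees the variances are far from product form. To our knowledge, no approximation guarantee was known for the exact p-value in general graphs.

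In this paper we drop all three concessions. For any bipartite graph we find a bicluster whose exact significance is optimal up to a factor $O(\log^5N)$ and an additive term $O(m\log N)$. The additive term should be compared with Bonferroni's correction for all $2^N$ biclusters, which is $N\ln2$. If some bicluster exceeds the corrected threshold by a large constant times $\log^6N$, then our output is significant after correction. For graphs with many more genes than conditions, under the degree conditions stated in the abstract, the guarantee is purely multiplicative. We complement it by proving that every constant factor is NP-hard to achieve there.

The exact model helps in two ways. First, when degrees are fixed, a shortage of edges between $A$ and $B$ is the same event as an excess between $A$ and the complement of $B$. The search is therefore indifferent to signs, and Grothendieck's inequality applies. Second, the degrees place all vertices on a line, and a gene-condition pair is uncertain only if its two vertices are close on that line. We solve local problems along the line and merge their solutions into one bicluster.

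We first set up the statistical models and describe the search. We then bound the significance of every bicluster in terms of quantities that the search captures. Finally, we assemble the algorithm and prove the hardness result.

## STATISTICAL MODELS

Let $G=(U,V,E)$ be a bipartite graph with $m$ conditions $U$, $n$ genes $V$, and $N=m+n$. Let $X$ be its $U\times V$ adjacency matrix, with row sums $r_u$ and column sums $c_v$. A *cell* is a pair $(u,v)$. For a matrix $D$ we write $D(A,B)=\sum_{u\in A,v\in B}D_{uv}$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, and $c,C$ denote such constants. Real numbers are computed to polynomially many bits, and the resulting errors are absorbed by the constants.

### The Exact Model

Let $\Omega$ be the set of 0/1 matrices with the same row and column sums as $X$, and let $Y$ be uniform in $\Omega$. The *significance* of a bicluster $A\subseteq U$, $B\subseteq V$ is
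$$\operatorname{sig}(A,B)=-\ln\Pr[\,Y(A,B)\ge X(A,B)\,].$$

PROBLEM 1 (MOST SIGNIFICANT BICLUSTER). *Given $G$, find a bicluster attaining $\mathrm{OPT}=\max_{A,B}\operatorname{sig}(A,B)$.*

We shall compete with a larger benchmark. Let $\pi(A,B)$ be the probability that the $A\times B$ submatrices of $Y$ and $X$ have the same row and column sums, and put $\mathrm{OPT}^*=\max_{A,B}\ln(1/\pi(A,B))$. Any statistic determined by these sums has p-value at least $\pi(A,B)$. In particular, $\mathrm{OPT}\le\mathrm{OPT}^*$.

A gene of degree $0$ or $m$ has the same column throughout $\Omega$ and affects none of these quantities. We delete such genes, and assume that some gene remains.

### A Model with Independent Genes

A polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. Elementary symmetric polynomials $e_k$, nonzero linear forms with nonnegative coefficients, and products of these are stable. Differentiating, or fixing a variable at a real value, gives a stable polynomial or zero (see Wagner, 2011). The next lemma is a weak form of an inequality of Gurvits (2015). Comparing $\Omega$ with a product model through such a bound goes back to Barvinok (2010).

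LEMMA 1. *Let $P$ be a stable polynomial in $k$ variables, with nonnegative coefficients and degree less than $N$ in each variable. The coefficient of any monomial $x^r$ is at least $N^{-k}\inf_{x>0}P(x)/x^r$.*

**Proof:** Fix positive $x_1,\dots,x_{k-1}$. The remaining polynomial has only real roots, so its coefficients are log-concave with no internal zeros. If the coefficient of $x_k^{r_k}$ is positive, some $x_k>0$ makes its term the largest. Otherwise $\inf_{x_k>0}P/x_k^{r_k}=0$. In both cases the coefficient is at least $N^{-1}\inf_{x_k>0}P/x_k^{r_k}$. As a polynomial in the other variables it is stable or zero, and induction applies. ∎

For $a\in\mathbb R^U$, let $Q$ be the distribution with independent columns in which column $v$ is a 0/1 vector $y$ with $c_v$ ones, chosen with probability proportional to $e^{\langle a,y\rangle}$. Each column is a rejective sample in the sense of Hájek (1964). Since $Q$ is constant on $\Omega$, conditioning it on $\Omega$ gives the exact model.

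LEMMA 2. *One can compute in polynomial time a vector $a\in[0,N^2]^U$ with $Q(\Omega)\ge e^{-2}N^{-m}$.*

**Proof:** The function $f(a)=-\ln Q(X)=\sum_v\ln e_{c_v}(e^a)-\langle r,a\rangle$ is convex, and is unchanged by adding a constant to all coordinates. Lemma 1, applied to $\prod_ve_{c_v}$, gives $|\Omega|\ge N^{-m}e^{\inf f}$. It suffices to minimize $f$ within 2.

Sort any $a$ in decreasing order, and let $g_1,\dots,g_{m-1}$ be the consecutive gaps. Factor the largest monomial out of each $e_{c_v}$. This writes $f$ as
$$\sum_kg_k\Big(\sum_v\min(c_v,k)-\sum_{u\le k}r_u\Big)+\sum_v\ln\Sigma_v .$$
The coefficients of the $g_k$ are nonnegative because $X$ exists. Each $\Sigma_v\ge1$ is a sum of at most $2^m$ monomials in the $e^{-g_k}$.

Replace every $g_k$ by $\min(g_k,N)$. The first sum does not increase, and the second increases by at most $n2^me^{-N}\le1$. So the box $[0,N^2]^U$ contains a point within 1 of the infimum. The function and its gradient are computable by dynamic programming, and the ellipsoid method finishes the task. ∎

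Fix this $a$. Let $p_{uv}=Q(Y_{uv}=1)$ and $M=X-p$. For each gene, evaluating the polynomials at $e^a$, define
$$b_v=\tfrac12\ln\frac{e_{c_v+1}}{e_{c_v-1}},\qquad \lambda_v=\frac{\sqrt{e_{c_v-1}e_{c_v+1}}}{e_{c_v}},\qquad z_{uv}=\frac1{1+e^{b_v-a_u}} .$$
Newton's inequalities give $\lambda_v<1$, and $b_v$ lies within $\ln m$ of $[0,N^2]$. Let $Z$ be the distribution with independent cells of means $z_{uv}$. Conditioning $Z$ on the column sums gives $Q$.

Let $s_u=\lfloor a_u\rfloor$, let $t_v$ be an integer within 1 of $b_v$, and put $h_{uv}=s_u-t_v$. The *default* value of a cell is 1 if $h_{uv}>0$ and 0 otherwise. Let $q_{uv}$ be the probability under $Q$ that the cell differs from its default. A cell is *exceptional* if $X_{uv}$ differs from the default, and $\xi_{uv}$ is the indicator of this.

LEMMA 3. *(a) For every cell, $q_{uv}\asymp\lambda_ve^{-|h_{uv}|}$, $\;1-q_{uv}\gtrsim1$, and $\lambda_v\gtrsim e^{-|h_{uv}|}$.*

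*(b) If $\sum_uq_{uv}>1/2$, then $\lambda_v\gtrsim1$ and $\sum_u(p_{uv}-z_{uv})^2/q_{uv}\lesssim1$.*

**Proof:** Fix a gene of degree $k$ and drop its index. Put $\delta_u=a_u-b$, so that $|\delta_u-h_u|\le2$. Let $\phi_j$ be the probability under $Z$ that the column has $j$ ones. This sequence is log-concave, and $\phi_{k\pm1}=\lambda\phi_k$. Hence the column sum differs from $k$ by at least $j$ with probability at most $2\lambda^j$. Its variance is at most $\sum_{j\ge1}2(2j-1)\lambda^j\le4\lambda/(1-\lambda)^2$. Since $z_u(1-z_u)\ge e^{-|\delta_u|}/4$,
$$\sum_ue^{-|\delta_u|}\le\frac{16\lambda}{(1-\lambda)^2}. \tag{1}$$
This gives the last claim of (a).

Let $\phi'$ be the law of the column sum without row $u$, so that $\phi_j=(1-z_u)\phi'_j+z_u\phi'_{j-1}$. Log-concavity of $\phi'$ gives $\phi_{k-1}/\phi_k\le\phi'_{k-1}/\phi'_k\le\phi_k/\phi_{k+1}$. Also $p_u=z_u\phi'_{k-1}/\phi_k$ and $(1-z_u)\phi'_{k-1}\le\phi_{k-1}$. Therefore
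$$\lambda e^{\delta_u}\le\frac{p_u}{1-p_u}\le\frac{e^{\delta_u}}{\lambda},\qquad p_u\le\lambda e^{\delta_u}. \tag{2}$$

Suppose $h_u\le0$. Then $q_u=p_u$ and $\delta_u\le2$, so (2) gives $q_u\asymp\lambda e^{-|h_u|}$. If $\lambda\le e^{-2}/2$ then $q_u\le1/2$, and otherwise the odds are at most $2e^4$. The case $h_u>0$ follows by exchanging zeros and ones. This proves (a).

By (a) and (1), $\sum_uq_u\lesssim\lambda^2/(1-\lambda)^2$, so the hypothesis of (b) forces $\lambda\gtrsim1$. By (2), the log-odds of $p_u$ and $z_u$ then differ by $O(1-\lambda)$. Thus $|p_u-z_u|\lesssim(1-\lambda)e^{-|\delta_u|}$, and (1) completes the proof. ∎

A *candidate* is a triple $(A,B,\theta)$ with $\theta$ real. Its *score* is
$$\theta M(A,B)-\big(e^{|\theta|}-1-|\theta|\big)\,q(A,B).$$
Its *bicluster* is $(A,B)$ if $\theta\ge0$, and $(A,V\setminus B)$ otherwise.

LEMMA 4. *The bicluster of a candidate of score $S$ has significance at least $S-m\ln N-2$.*

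**Proof:** Independent Bernoulli variables conditioned on their sum are negatively associated (Joag-Dev & Proschan, 1983). Hence, under $Q$, the moment generating function of $Y(A,B)$ is at most the product of those of its cells. For one cell,
$$\ln \mathbb E_Q\,e^{\theta(Y_{uv}-p_{uv})}\le q_{uv}\big(e^{|\theta|}-1-|\theta|\big).$$
Markov's inequality gives $Q[\theta Y(A,B)\ge\theta X(A,B)]\le e^{-S}$. Now condition on $\Omega$ and use Lemma 2. For $\theta<0$, the event coincides on $\Omega$ with $Y(A,V\setminus B)\ge X(A,V\setminus B)$. ∎

## SEARCHING FOR BICLUSTERS

Let $L=\lceil8\ln N\rceil$. A cell is *near* if $|h_{uv}|\le L$, and *far* otherwise. By Lemma 3, the sum of $q_{uv}$ over all far cells is $O(1)$. Put
$$F=\sum_{(u,v)\text{ far}}|h_{uv}|\,\xi_{uv}.$$

A *block* is a nonempty set $K=I\times J$ with $I=\{u:s_u=s\}$, $J=\{v:t_v=t\}$ and $|s-t|\le L$. The blocks partition the near cells. For $x\in[-1,1]^I$ and $y\in[-1,1]^J$, define
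$$W(x,y)=\sum_{(u,v)\in K}q_{uv}x_u^2y_v^2,\qquad \Phi_K=\max_{x,y}\big(x^{T}My-W(x,y)\big),\qquad\Phi=\sum_K\Phi_K .$$
Optimizing over multiples of $x$ by scalars in $[-1,1]$ shows that
$$|x^TMy|\le2\sqrt{\Phi_K\,W(x,y)}+2\Phi_K . \tag{3}$$
We now find candidates whose scores account for $\Phi$ and for $F$.

### Near Cells

We use the following theorem of Alon and Naor (2006). Given a real matrix $D$, one can deterministically find in polynomial time signs $\epsilon_u,\epsilon'_v$ with $\sum D_{uv}\epsilon_u\epsilon'_v\gtrsim\max\sum D_{uv}\langle f_u,g_v\rangle$, where the maximum is over unit vectors. The use of convex constraints on squared lengths follows Nesterov (1998). The rounding by binary digits is adapted from the converses to the mixing lemma cited above.

LEMMA 5. *A candidate of score at least $c\Phi/L^4-F/L-C$ can be found in polynomial time.*

**Proof:** Consider a block with $\Phi_K>N^{-2}$ and optimal vectors $x^*,y^*$. Both have Euclidean norm at least $N^{-4}$, and $\lambda_v\gtrsim e^{-L}$ in the block. So $\|x^*\|_2^2$ and $\sum_v\lambda_v(y^*_v)^2$ lie between $N^{-O(1)}$ and $N$. Guess their values $\sigma_1,\sigma_2$, rounded up to powers of two. Solve within a factor 2 the semidefinite program
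$$\max\sum M_{uv}\langle f_u,g_v\rangle\quad\text{subject to}\quad\|f_u\|,\|g_v\|\le1,\quad\sum_u\|f_u\|^2\le\sigma_1,\quad\sum_v\lambda_v\|g_v\|^2\le\sigma_2 .$$

Apply the Alon–Naor algorithm to the matrix $\|f_u\|M_{uv}\|g_v\|$, and put $x_u=\epsilon_u\|f_u\|$ and $y_v=\epsilon'_v\|g_v\|$. Then $x^TMy\ge c\,x^{*T}My^*$. Lemma 3(a) gives $W(x,y)\le C\,W(x^*,y^*)$. We may take $c\le1\le C$. Multiplying $x$ by $c/C$ yields vectors with $x^TMy-W(x,y)\ge(c^2/C)\Phi_K$.

In every block keep the best result over all guesses, allowing zero vectors. Truncate each coordinate toward zero after $O(L)$ binary digits. Summed over the blocks, the values $x^TMy-W(x,y)$ are now at least $c\Phi-2$.

A *label* $\gamma$ is a sign together with a digit position $i\ge0$, and its value is $\theta_\gamma=\pm2^{-i}$. Let $A_{K,\gamma}$ consist of the rows of $K$ where $x_u$ has that sign and has digit 1 in that position. Define $B_{K,\gamma}$ from $y$ in the same way. Coordinatewise, $x=\sum_\gamma\theta_\gamma1_{A_{K,\gamma}}$ and $\sum_\gamma\theta_\gamma^21_{A_{K,\gamma}}\le x^2$, and likewise for $y$. Hence, writing $\theta=\theta_\gamma\theta_{\gamma'}$,
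$$\sum_{\gamma,\gamma'}\sum_K\Big(\theta M(A_{K,\gamma},B_{K,\gamma'})-\theta^2q(A_{K,\gamma},B_{K,\gamma'})\Big)\ge c\Phi-2 .$$

Group the blocks by the values of $s-t$ and $s\bmod(2L+1)$. There are $O(L^4)$ choices of a group and two labels, so one choice contributes at least $c\Phi/L^4-2$. For that choice, let $A$ and $B$ be the unions of the sets $A_{K,\gamma}$ and $B_{K,\gamma'}$ over the group.

A row and a column from different blocks of the group meet in a far cell. Since $|\theta|\le1$, we have $e^{|\theta|}-1-|\theta|\le\theta^2$. The far cells lower the score of $(A,B,\theta)$ by at most $\sum_{\text{far}}(\xi_{uv}+2q_{uv})\le F/L+C$. ∎

### Far Cells

LEMMA 6. *A candidate of score at least $cF/L-C$ can be found in polynomial time.*

**Proof:** Assume $F>0$. For $D=L,2L,4L,\dots$, let $k_D$ count the exceptional cells with $D<|h_{uv}|\le2D$. Since $|h_{uv}|=O(N^2)$, only $O(L)$ of these counts are nonzero. Choose $D$ maximizing $Dk_D$, so that $Dk_D\gtrsim F/L$. By maximality, at most $k_D\sum_{i\ge6}2^{-i}=k_D/32$ exceptional cells have $|h_{uv}|>64D$.

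Let $g=D/2$ and $\hat h_{uv}=\lfloor s_u/g\rfloor-\lfloor t_v/g\rfloor$, so that $|\hat h_{uv}-h_{uv}/g|<1$. For some $j\in\{\pm2,\pm3,\pm4\}$, at least $k_D/6$ exceptional cells have $\hat h_{uv}=j$. For each residue $i$ modulo 133, put
$$A_i=\{u:\lfloor s_u/g\rfloor\equiv i+j\},\qquad B_i=\{v:\lfloor t_v/g\rfloor\equiv i\}.$$
These rectangles partition the cells with $\hat h_{uv}\equiv j$. All such cells have $|h_{uv}|>g$, and those with $\hat h_{uv}\ne j$ have $|h_{uv}|>64D$. So in one rectangle, the exceptional cells with $\hat h_{uv}=j$ outnumber the other exceptional cells by at least $k_D/(8\cdot133)$.

The cells with $\hat h_{uv}=j$ all have the same default. Take $\theta=-\operatorname{sign}(j)\,g/2$. The score is at least
$$\frac{|\theta|\,k_D}{8\cdot133}-e^{|\theta|}q(A_i,B_i).$$
The first term is $\Omega(Dk_D)$. The second is $O(N^2e^{-g/2})=O(1)$. ∎

## BOUNDING THE OPTIMAL SIGNIFICANCE

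We now show that no bicluster is much more significant than $\Phi$ and $F$ indicate. For a block $K=I\times J$ and a gene $v\in J$, put $\mu_v=\sum_{u\in I}q_{uv}$ and $k_v=\sum_{u\in I}\xi_{uv}$. Call $v$ *free in $K$* if $\mu_v>1$.

LEMMA 7. *For every block,*
$$\Sigma_K:=\#\{v\in J: v\text{ free}\}+\sum_{v\in J\text{ not free}}(\mu_v+k_v)\lesssim\Phi_K .$$

**Proof:** The default is constant on $K$, so $M=\pm(\xi-q)$ there. Let $M_v$ be column $v$ of the block. Its sum has absolute value $|k_v-\mu_v|$, and $\|M_v\|_2\gtrsim\sqrt{k_v}$ by Lemma 3(a).

Let $x$ be the all-ones vector with probability $1/2$, and a uniform sign vector otherwise. Khintchine's inequality gives
$$\mathbb E|\langle x,M_v\rangle|\gtrsim|k_v-\mu_v|+\sqrt{k_v}.$$
The right side is $\Omega(\sqrt{\mu_v})$ if $\mu_v>1$. Because $k_v$ is an integer, it is $\Omega(\mu_v+k_v)$ if $\mu_v\le1$.

Take $y_v=\min(1,\mu_v^{-1/2})\operatorname{sign}\langle x,M_v\rangle$. Then $W(x,y)\le\Sigma_K$ always, and $x^TMy\gtrsim\Sigma_K$ for some outcome. Now apply (3). ∎

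The next lemma turns the bound (3), which concerns only bounded test vectors, into a lower bound on the probability of an entire degree sequence.

LEMMA 8. *Let $I'\times J'$ be a nonempty rectangle in a block $K$, all of whose genes are free in $K$. Under $Z$, this submatrix has the same row and column sums as in $X$ with probability at least $\exp(-|I'|\ln N-CL\Phi_K)$.*

**Proof:** Restrict all matrices to $I'\times J'$. Exchanging zeros and ones if necessary, assume that the default is 0. Put $\omega=e^{-|s-t|}$. By Lemma 3, $z_{uv}\asymp q_{uv}\asymp\omega$, and also $1-z_{uv}\gtrsim1$. By Lemmas 3(b) and 7,
$$\sum(p_{uv}-z_{uv})^2/q_{uv}\lesssim|J'|\lesssim\Phi_K.$$
Together with (3) and the Cauchy–Schwarz inequality, this gives, for all $x,y$ with entries in $[-1,1]$,
$$|x^T(X-z)y|\lesssim\sqrt{\Phi_K\,\omega}\,\|x\|_2\|y\|_2+\Phi_K . \tag{4}$$

The desired probability is a coefficient of the stable polynomial $\prod_{u,v}(z_{uv}x_u+(1-z_{uv})y_v)$. Apply Lemma 1 with $x_u=e^{\alpha_u}$ and $y_v=e^{-\beta_v}$. The probability is at least $N^{-|I'|-|J'|}e^{-\sup\Lambda}$, where
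$$\Lambda(\alpha,\beta)=\sum_{u,v}\big(X_{uv}w_{uv}-\ln(1-z_{uv}+z_{uv}e^{w_{uv}})\big),\qquad w_{uv}=\alpha_u+\beta_v .$$
Since $|J'|\lesssim\Phi_K$, it remains to prove $\Lambda\lesssim L\Phi_K$.

We may replace $X$ by $(1-\varepsilon)X+\varepsilon z$, which preserves (4), and afterwards let $\varepsilon\to0$ for each fixed $(\alpha,\beta)$. The entries now lie in $(0,1)$, so the maximum of $\Lambda$ is attained. At a maximizer, the matrix $z'=ze^w/(1-z+ze^w)$ has the same row and column sums as $X$. Consequently $\Lambda=\sum\mathrm{KL}(z'_{uv}\|z_{uv})$, a sum of Bernoulli relative entropies.

Let $\bar\alpha,\bar\beta$ be obtained by clipping the coordinates of $\alpha,\beta$ to $[-1,1]$. Adding a constant to $\alpha$ and subtracting it from $\beta$ preserves $w$. By continuity, we can choose it so that $\bar\alpha$ and $\bar\beta$ have equal averages. With $\bar w_{uv}=\bar\alpha_u+\bar\beta_v$, we then have
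$$\omega\sum\bar w_{uv}^2\ \ge\ H:=\omega\big(|J'|\,\|\bar\alpha\|_2^2+|I'|\,\|\bar\beta\|_2^2\big).$$

Clipping is odd, monotone and 1-Lipschitz. So $\bar w_{uv}$ is zero or has the sign of $w_{uv}$, and $|\bar w_{uv}|\le\min(|w_{uv}|,2)$. It follows that $(z'_{uv}-z_{uv})\bar w_{uv}\gtrsim\omega\bar w_{uv}^2$. Using the equal margins, and then (4) for the pairs $(\bar\alpha,1)$ and $(1,\bar\beta)$,
$$H\lesssim\sum(z'-z)\bar w=\sum(X-z)\bar w\lesssim\sqrt{\Phi_KH}+\Phi_K .$$
Hence $H\lesssim\Phi_K$.

A cell with $|\alpha_u|,|\beta_v|\le1$ has relative entropy $O(\omega w_{uv}^2)$, so these cells contribute $O(H)$ to $\Lambda$. Any cell has relative entropy at most
$$z'_{uv}\ln(1/z_{uv})-\ln(1-z_{uv})\lesssim Lz'_{uv}+\omega.$$
Let $I_+=\{u:|\alpha_u|>1\}$. Then $\omega|I_+||J'|\le H$, and (4) gives $z'(I_+,J')=X(I_+,J')\lesssim\Phi_K$. So the rows in $I_+$ contribute $O(L\Phi_K)$. The columns with $|\beta_v|>1$ are treated in the same way. ∎

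PROPOSITION 9. $\mathrm{OPT}^*\lesssim L\Phi+F+mL^2$.

**Proof:** Fix $A$ and $B$. In each block, the cells of the free genes form a rectangle. Cut it into at most four *pieces* according to membership in $A$ and $B$. Call all other cells, near or far, *pinned*.

Let $\mathcal E$ be the event that $Y$ agrees with $X$ on the pinned cells, and has the same row and column sums as $X$ in every piece. Then $\mathcal E\subseteq\Omega$, and $\mathcal E$ implies the event defining $\pi(A,B)$. Thus $\pi(A,B)\ge Q(\mathcal E)$.

Call a gene *light* if $\sum_{u\in U}q_{uv}\le1/2$. All its cells are pinned. Its default column has probability at least $1-\sum_uq_{uv}>0$, and so has $c_v$ ones. The logarithm of the ratio between the probabilities of the observed and default columns is therefore a sum of terms $\pm(a_u-b_v)$ over the exceptional cells. Hence the observed column has probability at least
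$$\exp\Big(-\sum_u\big((|h_{uv}|+2)\xi_{uv}+2q_{uv}\big)\Big).$$

For the other genes replace $Q$ by $Z$. This only lowers the probability of a column with the correct sum, and it makes the pieces and pinned cells independent. For these genes $\lambda_v\gtrsim1$, so a pinned cell again contributes $O((|h_{uv}|+1)\xi_{uv}+q_{uv})$ to the negative logarithm of the probability.

In total, the far cells contribute $O(F+1)$. The near pinned cells contribute $O(L\Phi)$ by Lemma 7. Each row meets at most $2(2L+1)$ pieces, so by Lemma 8 the pieces contribute $O(mL^2+L\Phi)$. ∎

## THE ALGORITHM

> **SignificantBicluster**($G$):
> 1. Compute $a$ by Lemma 2, and from it $p$, $q$, $\lambda$ and the blocks.
> 2. Compute the candidates of Lemmas 5 and 6, and add the empty candidate, of score 0.
> 3. Output the largest score $S$ and the bicluster of its candidate.

**Fig. 1.** An approximation algorithm for the most significant bicluster.

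THEOREM 10. *For every bipartite graph, the algorithm of Figure 1 runs in deterministic polynomial time, and its output satisfies*
$$\operatorname{sig}(A,B)\ge S-m\ln N-2,\qquad \mathrm{OPT}\le\mathrm{OPT}^*\le C(S+m)\ln^5N .$$
*In particular,*
$$\operatorname{sig}(A,B)\ \ge\ \frac{c\,\mathrm{OPT}^*}{\ln^5N}-Cm\ln N .$$

**Proof:** The first inequality is Lemma 4. Lemma 6 gives $F\lesssim L(S+1)$, and Lemma 5 then gives
$$\Phi\lesssim L^4(S+1). \tag{5}$$
Substitute both bounds into Proposition 9. ∎

The value $S$ thus also certifies an upper bound on the significance of all $2^N$ biclusters. By exchanging the two sides, $m$ may be replaced by $\min(m,n)$.

COROLLARY 11. *There is a constant $C_1$ with the following property. Suppose that $1\le c_v\le m-1$ for every gene, $r_u\le n/2$ for every condition, and $n\ge C_1m\ln^5N$. Then the output satisfies $\operatorname{sig}(A,B)\gtrsim\mathrm{OPT}/\ln^5N$.*

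**Proof:** Let $u^*$ maximize $a_u$. If $\sum_uq_{uv}\le1/4$, the default column of $v$ has $c_v\ge1$ ones. It therefore has a one in row $u^*$, and $p_{u^*v}\ge3/4$.

Suppose that this holds for more than $7n/8$ genes. Then the sum of row $u^*$ has mean at least $21n/32$ under $Q$. Hoeffding's inequality gives $Q(\Omega)\le e^{-cn}$, which contradicts Lemma 2 when $C_1$ is large.

So at least $n/8$ genes have $\sum_uq_{uv}>1/4$. The far cells have total mass $O(1)$, and Lemma 7 gives $\Phi\gtrsim n$. By (5), $S\ge2(m\ln N+2)$ when $C_1$ is large. The claim follows from Theorem 10. ∎

## HARDNESS OF APPROXIMATION

We now show that the factor cannot be made constant. Call $G$ *balanced* if every vertex is adjacent to exactly half of the other side. We first identify significance in such graphs with a discrepancy, and then prove that this discrepancy is hard to approximate.

### Significance in Balanced Graphs

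Let $\operatorname{disc}(A,B)=\big|X(A,B)-|A||B|/2\big|/\sqrt{|A||B|}$, with value 0 if $A$ or $B$ is empty.

LEMMA 12. *Let $G$ be balanced. Given $A$ and $B$, let $A'$ be the smaller of $A$ and its complement, and define $B'$ likewise. Then*
$$\mathrm{OPT}\ge2\operatorname{disc}(A,B)^2-N\ln N,\qquad\operatorname{sig}(A,B)\lesssim\operatorname{disc}(A',B')^2+N\ln N .$$

**Proof:** Let $\zeta\in[0,1]^{U\times V}$ have the margins of $X$, and let $\mathcal H(\zeta)$ be the sum of the binary entropies of its entries. Apply Lemma 1 to $\prod(e^{w_{uv}}x_u+y_v)$, and the weighted arithmetic-geometric mean inequality to each factor. For any real matrix $w$,
$$\sum_{Y\in\Omega}e^{\langle w,Y\rangle}\ge N^{-N}e^{\langle w,\zeta\rangle+\mathcal H(\zeta)} . \tag{6}$$
In particular $|\Omega|\ge N^{-N}2^{mn}$. The first claim follows from Hoeffding's inequality for independent fair bits, complementing $B$ if necessary.

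For the second claim, let $\sigma=|A'||B'|$, which we may assume is positive. Let $T=Y(A',B')-\sigma/2$, and let $\Delta$ be the absolute value of its observed value. The law of $T$ is symmetric, and complementing either set only changes its sign. So it suffices to bound $\Pr[T\ge\Delta]$ from below.

Let $x$ equal 1 on $A'$ and $-|A'|/(m-|A'|)$ elsewhere, and define $y$ similarly from $B'$. For $0\le\gamma\le1/2$, the matrix $\zeta=\frac12+\gamma xy^T$ is admissible in (6), and
$$\mathcal H(\zeta)\ge mn\ln2-4\gamma^2\|x\|_2^2\|y\|_2^2\ge mn\ln2-16\gamma^2\sigma .$$
Using $N^{-N}2^{mn}\le|\Omega|\le2^{mn}$, we obtain
$$\mathbb Ee^{\theta T}\ge N^{-N}e^{\theta\gamma\sigma-16\gamma^2\sigma},\qquad\mathbb Ee^{2\theta T}\le N^Ne^{\theta^2\sigma/2}.$$

Put $\Delta_1=\max(\Delta,\sqrt{\sigma N\ln N})$. If $\Delta_1\ge\sigma/4$, take $\gamma=1/2$ and let $\theta\to\infty$. This gives $\Pr[T=\sigma/2]\ge N^{-N}e^{-4\sigma}$, which suffices since $4\sigma\le64\Delta_1^2/\sigma$.

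Otherwise take $\gamma=2\Delta_1/\sigma$ and $\theta=70\Delta_1/\sigma$. Then $\mathbb Ee^{\theta T}\ge2e^{\theta\Delta_1}$, so $\mathbb E[e^{\theta T};T\ge\Delta_1]\ge1$. By the Cauchy–Schwarz inequality, $\Pr[T\ge\Delta_1]\ge1/\mathbb Ee^{2\theta T}\ge e^{-C\Delta_1^2/\sigma}$. ∎

### A Gap for Discrepancy

Let $k=2^d\ge4$. Let $\mathcal C\subset\{\pm1\}^{\mathbb F_2^d}$ consist of the $2k$ functions $i\mapsto\pm(-1)^{\langle i,j\rangle}$. This is a balanced, pairwise independent subgroup. An instance of Max-$\mathcal C$ has disjoint variable sets $V_i$, $i\in\mathbb F_2^d$, and a list of constraints. A constraint names a variable $v_i\in V_i$ and a sign $\eta_i$ for each $i$. An assignment $f$ of signs satisfies it if $(\eta_if(v_i))_i\in\mathcal C$.

Chan (2016) proved that for every $\varepsilon>0$ it is NP-hard to distinguish *yes* instances, where some assignment satisfies a $1-\varepsilon$ fraction of the constraints, from *no* instances, where none satisfies more than a $|\mathcal C|2^{-k}+\varepsilon$ fraction.

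As in hardness proofs for operator norms (e.g., Briët *et al.*, 2017), we contrast a structured vector with Gaussian-like ones. We do so at $\ell$ scales simultaneously. A satisfying assignment produces values of the same magnitude at all scales, so one set can collect them all. In a no instance the magnitudes at different scales separate.

LEMMA 13. *Fix $\ell\ge4$. Let $R$ be a matrix with entries in $[-1,1]$, and let $\kappa\le1$ be a given number that is at least inverse polynomial in its size. Write $\rho(x,y)=x^TRy/\sqrt{\|x\|_1\|y\|_1}$ for nonzero $x,y$. It is NP-hard to distinguish the following cases:*

*(i) $\rho(x,y)\ge\kappa\ell/2$ for some $x,y$ with entries in $\{0,\pm1\}$;*

*(ii) $\rho(x,y)\le7\kappa\sqrt\ell$ for all $x,y$ with entries in $[-1,1]$.*

**Proof:** Put $T=(2\ell4^\ell)^{1/2}$. Let $k_0\ge8T^4$ be a power of two, and put $k_j=k_0^j$ for $1\le j\le\ell$. Take an instance of Max-$\mathcal C$ with $k=k_\ell$ and $\varepsilon=2^{-k}/k$. Let $\nu$ be the law of $v_i$ for a uniform constraint and a uniform $i$.

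For each $j$ we define two isometries of $L^2(\nu)$. The first maps into the probability space of $4^j$ independent samples $\upsilon_i$ from $\nu$ and independent uniform signs $\epsilon_i$:
$$\Gamma_jf=2^{-j}\sum_i\epsilon_if(\upsilon_i).$$
For the second, choose independently a uniform constraint, a uniform $\chi\in\mathcal C$, and a uniform coset $D$ of a fixed subspace of $\mathbb F_2^d$ of size $k_j$. Give this space total mass $k_j$, and put
$$\Theta_jf=k_j^{-1}\sum_{i\in D}\chi(i)\eta_if(v_i).$$
This is an isometry because the $\chi(i)$ are pairwise independent uniform signs.

Let $\Gamma$ and $\Theta$ be the combined maps into the disjoint unions of these spaces. Then $\Gamma^*\Gamma=\Theta^*\Theta=\ell I$. We study
$$\rho_0(x,y)=\frac{\langle\Gamma^*x,\Theta^*y\rangle}{\sqrt{\|x\|_1\|y\|_1}},$$
with norms taken in the stated measures.

Each of the two unions can be split into polynomially many atoms of equal mass. Splitting cannot increase the maximum of $\rho_0$, since averaging over the parts of an atom preserves the numerator and does not increase the denominator. Let $R$ be the matrix of the bilinear form, suitably scaled, so that $\rho=\kappa\rho_0$. It remains to bound $\rho_0$.

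*Yes instances.* Let $f$ satisfy a $1-\varepsilon$ fraction of the constraints. Take $x=\operatorname{sign}(\Gamma f)$. Let $y$ equal $\Theta f$ on the satisfied constraints, where its values are $0$ or $\pm1$, and 0 elsewhere. Then $\|x\|_1,\|y\|_1\le\ell$ and $\|y-\Theta f\|_2^2\le\varepsilon\ell$. Hence $\|\Gamma^*x\|_2\le\ell$ and $\|\Theta^*y-\ell f\|_2\le\ell\sqrt\varepsilon$. Khintchine's inequality gives $\langle\Gamma^*x,f\rangle=\|\Gamma f\|_1\ge\ell/\sqrt3$. Therefore $\rho_0(x,y)\ge\ell(1/\sqrt3-\sqrt\varepsilon)\ge\ell/2$.

*No instances.* Define the norm $\|g\|_\flat=\sup\langle y,g\rangle/\|y\|_1^{1/2}$, over nonzero $y$ with $|y|\le1$. It is at most $\|g\|_2$. If the set $\{|g|>\tau\}$ has measure at most $w^2/\tau^2$ for all $\tau>0$, then $\langle y,g\rangle\le\int_0^\infty\min(\|y\|_1,w^2/\tau^2)\,d\tau$, and so
$$\|g\|_\flat\le2w. \tag{7}$$

Given $x$, put $f=\Gamma^*x/\|x\|_1^{1/2}$, so that $\|f\|_2^2\le\ell$. We must show $\|\Theta f\|_\flat\le7\sqrt\ell$. Write $f=f_1+f_2$, where $f_1$ keeps the values of magnitude greater than $T$.

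The support of $f_1$ has measure at most $\ell/T^2$. The part of $\Gamma f_1$ where two or more samples hit this support has squared norm at most $\sum_j4^j(\ell/T^2)\|f_1\|_2^2\le\|f_1\|_2^2$. For the part where exactly one sample hits it, $\tau^2$ times the measure of the values above $\tau$ in magnitude is at most
$$\sum_j\tau^24^j\,\nu(f_1^2>\tau^24^j)\le\tfrac43\|f_1\|_2^2 .$$
By (7), $\|\Gamma f_1\|_\flat\le4\|f_1\|_2$. But $\|f_1\|_2^2=\langle f,f_1\rangle\le\|\Gamma f_1\|_\flat$. So $\|f_1\|_2\le4$, and $\|\Theta f_1\|_\flat\le4\sqrt\ell$.

For $f_2$ we need a moment bound. Fix an assignment of signs, and multiply it on each $V_i$ by a sign $s_i$. The fraction of satisfied constraints, as a function of $s$, has mean $|\mathcal C|2^{-k}$ and never exceeds this by more than $\varepsilon$. Its nonconstant Fourier coefficients are therefore at most $2\varepsilon$ in magnitude. For four distinct indices with sum zero, the coefficient is $|\mathcal C|2^{-k}$ times the mean product of the four corresponding literals. So this mean is at most $\varepsilon2^k=1/k$ in magnitude. By multilinearity, the same mean for $f_2$ is at most $T^4/k$.

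Expand the fourth power of $k_j\Theta_jf_2$ and average over $\chi$. Only quadruples with sum zero survive. At most $3k_j^2$ of them are paired, and at most $k_j^3$ have distinct indices. The fourth moment under the normalized measure is thus at most $4k_j^2T^4$. It follows that $\tau^2$ times the measure of $\{|\Theta_jf_2|>\tau\}$ is at most
$$\min\big(\tau^2k_j,\ \ell,\ 4T^4/(\tau^2k_j)\big).$$
At most one $j$ has $1\le\tau^2k_j\le4T^4$, and the other terms sum to at most 4. By (7), $\|\Theta f_2\|_\flat\le2\sqrt{\ell+4}\le3\sqrt\ell$. ∎

THEOREM 14. *Let $\gamma\ge1$ be a constant. Unless P = NP, no polynomial algorithm always finds a bicluster of significance at least $\mathrm{OPT}/\gamma-N^{3/2}$. This holds even for balanced graphs that satisfy the hypotheses of Corollary 11.*

**Proof:** Take $R$ and $\kappa$ from Lemma 13, with $\ell$ a large constant. Repeating each column $j^2$ times and dividing by $j$ preserves both cases. So we may assume that the ratio of columns to rows is at least the size of the original instance. Let $s$ be the total number of rows and columns. Let $P$ be the least power of two with $P\ge4s/\kappa$, and put $t=P^5$.

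For $D\subseteq\mathbb F_P$, consider the $t\times t$ matrix, indexed by $\mathbb F_P^4\times\mathbb F_P$, whose entry at $((a,a_0),(b,b_0))$ is 1 if $\langle a,b\rangle+a_0+b_0\in D$ and 0 otherwise. All its row and column sums equal $t|D|/P$. Expand the indicator of $D$ in additive characters. Each nontrivial character gives a matrix of operator norm $P^3$, with coefficient at most 1 in magnitude. So the matrix is within $P^4=t/P$ of the constant matrix $|D|/P$ in operator norm.

For each entry of $R$, choose $D$ so that the resulting matrix $B_{ij}$ is within $2t/P$ of the constant matrix $(1+R_{ij})/2$. Let $\mathbf J$ be the all-ones matrix. Form $X$ by replacing $R_{ij}$ with
$$\begin{pmatrix}B_{ij}&\mathbf J-B_{ij}\\ \mathbf J-B_{ij}&B_{ij}\end{pmatrix}.$$
The graph is balanced and has $N=2st$ vertices, with $N^{3/2}\le\kappa^2t^2$. Since $N$ is polynomial in the instance size, the hypotheses of Corollary 11 hold for all large instances. Moreover, $X-\frac12$ is within $\kappa t$ in operator norm of
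$$\tfrac12R\otimes\begin{pmatrix}\mathbf J&-\mathbf J\\-\mathbf J&\mathbf J\end{pmatrix}.$$

Given $A$, let $tx_i$ be the number of its rows in the first half of group $i$ minus the number in the second half. Define $y$ from $B$ in the same way. Then $\|x\|_1\le|A|/t$, $\|y\|_1\le|B|/t$, and
$$\Big|X(A,B)-\tfrac12|A||B|-\tfrac12t^2x^TRy\Big|\le\kappa t\sqrt{|A||B|}.$$
In case (ii), every discrepancy is therefore $O(\kappa t\sqrt\ell)$. In case (i), taking unions of half-groups gives discrepancy at least $\kappa t(\ell/4-1)$, so Lemma 12 gives $\mathrm{OPT}\gtrsim\kappa^2t^2\ell^2$.

In case (i), Lemma 12 also shows that the output of the supposed algorithm, after complementing its sets if necessary, has squared discrepancy at least $(c\ell^2/\gamma-C)\kappa^2t^2$. For large $\ell$ this is impossible in case (ii). Computing that discrepancy distinguishes the two cases. ∎

## DISCUSSION

The exact degree-preserving significance can be approximated in every graph, up to a polylogarithmic factor and an additive term $O(m\log N)$. This contrasts with the additive weights that were introduced as a substitute for it. On the graphs of Corollary 11, the best factor achievable in polynomial time is at most $O(\log^5N)$ and, unless P = NP, is unbounded.

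The guarantee is asymptotic and concerns the logarithm of the p-value. We have not optimized the constants or tested the algorithm on data. The objective carries no size penalty, so the output may be a large bicluster with modest enrichment. Our results do not cover size-dependent multiple-testing corrections or the direction of expression changes.

It remains open to determine the correct growth rate of the approximation factor, and whether the additive term can be removed for all graphs.
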